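# A Short Proof of Ultimate Boundedness for Cooperative Visual Pursuit with Distributed Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito et al. (2022) state that drones pursuing a target with distributed Gaussian processes have ultimately bounded errors with high probability, provided that a gain condition holds and the yaw errors stay below $\pi/2$. This paper gives a short, self-contained proof. First, one projection and one Gaussian integral bound the prediction error. Second, one inequality per edge handles position and yaw together. The stated radius then follows under the stated gain condition, for initial errors of any size and with an exponential transient. We make the kernel and Lipschitz hypotheses explicit, amend two formulas, and require the confidence parameter to exceed an explicit threshold. At confidence levels of at least $1/2$, the original parameter does so unless the data are almost pure noise or there are more than $10^{20}$ drones.

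**Keywords:** Visual pursuit, cooperative control, Gaussian process, ultimate boundedness.

## 1. Introduction

By exchanging estimates, a team of drones can follow a moving object that only some of its members see. Passivity-based visual pursuit is developed in Hatanaka et al. (2015), where the target velocity acts as a disturbance. That velocity is learned by a Gaussian process (GP) in Omainska et al. (2021) for one pursuer, and in Yamauchi et al. (2021) for a network with a common dataset. Saito et al. (2022) give each drone its own dataset and fuse neighboring predictions by a product of experts (Deisenroth and Ng, 2015). Their main result, Theorem 6, gives an ultimate bound on the control and estimation errors.

Most of the work behind that theorem is imported:

- The prediction bound comes from the martingale analysis of Srinivas et al. (2012) and a lemma of Omainska et al. (2021).
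- The energy identity comes from Hatanaka et al. (2015).
- The network dissipation inequality and the final boundedness argument are deferred to two proofs in Yamauchi et al. (2021).

In this paper, two short lemmas and a direct computation replace all of these. There are three contributions: (i) the prediction bound needs no martingales, and is sharp enough to recover a factor $\sqrt2$ that the usual sublevel-set argument loses; (ii) the network is handled by one elementary inequality, with one scalar per drone; and (iii) the proof ends in a linear differential inequality, which gives an explicit entry time. The result holds under the four original assumptions, the GP hypotheses in Assumption 5, and the lower bound (3) on the confidence parameter. Section 4 compares it with the printed statement, including the degenerate parameter range that we do not cover.

Several ingredients are known. The storage function and its derivative are those of Hatanaka et al. (2015). Passing to vectors of error magnitudes follows Yamauchi et al. (2021), and the handling of the fused prediction and its cross terms follows Saito et al. (2022). Lemma 1 is the Gaussian, fixed-input case of a bound of Flynn and Reeb (2025). For the likelihood-ratio idea in its proof see also Kirschner et al. (2025), and for its deterministic half see Hashimoto et al. (2022).

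## 2. Problem Setting

### 2.1 Rigid Body Motion and Network

Let $R(\theta)\in\mathbb R^{3\times3}$ be the rotation by $\theta$ about the vertical axis, and let $J=R'(0)$, which is skew-symmetric. For a pose $g=(p,R(\theta))$ and a velocity $u=(u_p,u_\theta)\in\mathbb R^3\times\mathbb R$, write

$$
g=\begin{bmatrix}R(\theta)&p\\0&1\end{bmatrix},\quad
\hat u=\begin{bmatrix}u_\theta J&u_p\\0&0\end{bmatrix},\quad
\check g=\begin{bmatrix}p\\ \theta\end{bmatrix},\quad
\operatorname{vec}(g)=\begin{bmatrix}p\\ \sin\theta\end{bmatrix}.
$$

The matrix $\mathrm{Ad}_\theta=\operatorname{diag}(R(\theta),1)$ is orthogonal.

The target has pose $g_{w0}$ and unknown body velocity $V=V(\check g_{w0})\in\mathbb R^4$. The drones $1,\dots,n$ have poses $g_{wi}$. They communicate over a graph with edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and Laplacian $L$.

**Assumption 1.** The target position stays in a compact set $\mathcal X$, so $\check g_{w0}\in\mathcal Z:=\mathcal X\times(-\pi,\pi]$.

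**Assumption 2.** The edges are undirected and do not change with time.

### 2.2 Online Data: Visual Measurements

Put $v_i=1$ if drone $i$ sees the target, and $v_i=0$ otherwise. As in Saito et al. (2022), a drone with $v_i=1$ recovers its estimation error from its image.

**Assumption 3.** At least one drone has $v_i=1$.

### 2.3 Offline Training Data

Drone $j$ holds $M_j\ge1$ noisy values of $V$ at points of $\mathcal Z$. In component $a\in\{1,\dots,4\}$, the noise values are independent with law $\mathcal N(0,\sigma_{na}^2)$, where $\sigma_{na}>0$.

### 2.4 Control Objective

Drone $i$ has an estimate $\bar g_{w,i}$ of $g_{w0}$ and a constant desired relative pose $g_{di}$. Its control and estimation errors are

$$
g_{ci}=g_{di}^{-1}g_{wi}^{-1}\bar g_{w,i},\qquad g_{ei}=\bar g_{w,i}^{-1}g_{w0},\qquad
e_{ci}=\operatorname{vec}(g_{ci}),\qquad e_{ei}=\operatorname{vec}(g_{ei}).
$$

Under the input $u_i=(u_{ci},u_{ei})\in\mathbb R^8$, they obey

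$$
\dot g_{ci}=\hat u_{ci}g_{ci}-g_{ci}\hat u_{ei},\qquad
\dot g_{ei}=\hat u_{ei}g_{ei}+g_{ei}\hat V. \tag{1}
$$

**Assumption 4.** For all $i$ and $t\ge0$, the yaw errors satisfy $|\theta_{ci}|,|\theta_{ei}|<\pi/2$.

Let $e_i=(e_{ci},e_{ei})$, let $e_c$ stack the $e_{ci}$, and let $e$ stack all the errors. We seek a bound on $\|e(t)\|$ for large $t$.

## 3. Visual Pursuit Control with Distributed Gaussian Processes

### 3.1 Distributed GP

Drone $j$ models the component $V_a$ with a squared-exponential kernel $k=k_a^{(j)}$. Let $x_1,\dots,x_{M_j}$ be its training inputs and $y$ the vector of outputs. Put $\mathcal K=[k(x_l,x_{l'})]$, $k_x=[k(x,x_l)]$ and $C=\mathcal K+\sigma_{na}^2I$. The posterior mean and variance are

$$
\mu_a^{(j)}(x)=k_x^TC^{-1}y,\qquad \operatorname{var}_a^{(j)}(x)=k(x,x)-k_x^TC^{-1}k_x .
$$

Drone $i$ uses the fused prediction $\mu^{poe(i)}\in\mathbb R^4$ with components

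$$
\mu_a^{poe(i)}=\sum_{j\in\mathcal N_i\cup\{i\}}w_{iaj}\,\mu_a^{(j)}(\check{\bar g}_{w,j}). \tag{2}
$$

The weights are proportional to the inverse variances. We use only that they are nonnegative and sum to one.

**Assumption 5.**

(i) Each $V_a$ lies in the reproducing kernel Hilbert space (RKHS) of each $k_a^{(j)}$. The kernels and training inputs are fixed independently of the noise.

(ii) There are constants $L_{\mu_a}$ such that, along the motion and for every $j$,

$$
|\mu_a^{(j)}(\check g_{w0})-\mu_a^{(j)}(\check{\bar g}_{w,j})|\le L_{\mu_a}\|(p_{ej},\theta_{ej})\|.
$$

We write $L_\mu=\|(L_{\mu_1},\dots,L_{\mu_4})\|$.

### 3.2 Bound on Prediction Error

Let $\Gamma_a^{(j)}$ be the maximum information gain, that is, the supremum of $\frac12\ln\det(I+\sigma_{na}^{-2}\mathcal K)$ over $M_j$ inputs in $\mathcal Z$. Fix $\delta\in(0,1)$, and take any positive confidence parameters with

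$$
(\beta_a^{(j)})^2\ \ge\ 2\|V_a\|_{k_a^{(j)}}^2+4\Gamma_a^{(j)}+4\ln\frac{4n}{1-\delta}. \tag{3}
$$

Define

$$
\bar\Delta_a=\max_j\,\sup_{x\in\mathcal Z}\ \beta_a^{(j)}\sqrt{\operatorname{var}_a^{(j)}(x)},\qquad
\bar\Delta=\|(\bar\Delta_1,\dots,\bar\Delta_4)\|.
$$

**Lemma 1.** *Under Assumption 5(i) and (3), with probability at least $\delta$,*

$$
|V_a(x)-\mu_a^{(j)}(x)|\le\bar\Delta_a/\sqrt2\qquad\text{for all } a,\ j \text{ and } x\in\mathcal Z. \tag{4}
$$

*Proof.* Fix $a$ and $j$ and drop these indices. Write $f=V_a$ and $\sigma=\sigma_{na}$. Let $\epsilon\in\mathbb R^M$ be the noise vector, $\mathcal H$ the RKHS, and $\chi_l$ the standard basis of $\mathbb R^M$. In $\mathcal H\oplus\mathbb R^M$, consider

$$
F=(f,\epsilon/\sigma),\qquad \varphi=(k(\cdot,x),0),\qquad \varphi_l=(k(\cdot,x_l),\sigma\chi_l).
$$

The $\varphi_l$ have Gram matrix $C$. Their inner products with $F$ and $\varphi$ form the vectors $y$ and $k_x$. Hence the projection $\Pi$ onto their orthogonal complement satisfies

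$$
\langle\Pi F,\Pi\varphi\rangle=f(x)-\mu(x),\qquad
\|\Pi\varphi\|^2=\operatorname{var}(x),\qquad
\|\Pi F\|^2=\|f\|_k^2+Z,
$$

where $Z=\|\epsilon\|^2/\sigma^2-y^TC^{-1}y$. By Cauchy–Schwarz,

$$
|f(x)-\mu(x)|^2\le(\|f\|_k^2+Z)\operatorname{var}(x)\qquad\text{for all }x .
$$

In $\mathbb E\exp(Z/2)$, the first term of $Z$ cancels the exponent of the density of $\epsilon$. Since $y$ is a translate of $\epsilon$,

$$
\mathbb E\exp(Z/2)=(2\pi\sigma^2)^{-M/2}\int_{\mathbb R^M}\exp\!\big(-\tfrac12y^TC^{-1}y\big)\,dy=\det(C/\sigma^2)^{1/2}\le\exp\Gamma .
$$

By Markov's inequality, $Z\le2\Gamma+2\ln\frac{4n}{1-\delta}$ except with probability at most $\frac{1-\delta}{4n}$. When this holds, (3) gives $\|f\|_k^2+Z\le\beta^2/2$. A union bound over the $4n$ pairs $(a,j)$ finishes the proof. ∎

### 3.3 Control Law

Let $K_{ci}$ and $K_{ei}$ be positive diagonal $4\times4$ gains. Put $K_i=\operatorname{diag}(K_{ci},v_iK_{ei})$, and let $k_s>0$. The control law of Saito et al. (2022), with one transpose restored (see Section 4.1), is

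$$
u_i=-K_iN_ie_i-B_i\Big(k_s\sum_{j\in\mathcal N_i}\operatorname{vec}(\bar g_{w,i}^{-1}\bar g_{w,j})+\mathrm{Ad}_{\theta_{ei}}\mu^{poe(i)}\Big), \tag{5}
$$

$$
N_i=\begin{bmatrix}I_4&0\\-\mathrm{Ad}_{\theta_{ci}}^T&I_4\end{bmatrix},\qquad
B_i=\begin{bmatrix}\mathrm{Ad}_{\theta_{ci}}\\ I_4\end{bmatrix}.
$$

The definitions give

$$
(N_ie_i)^TB_i=e_{ei}^T,\qquad \bar g_{w,i}^{-1}\bar g_{w,j}=g_{ei}g_{ej}^{-1}. \tag{6}
$$

If $v_i=1$, let $\lambda_{Ki}$ be the least eigenvalue of $N_i^TK_iN_i$, minimized over $|\theta_{ci}|\le\pi/2$. If $v_i=0$, let it be the least eigenvalue of $K_{ci}$. In both cases $\lambda_{Ki}>0$ and

$$
e_i^TN_i^TK_iN_ie_i\ge\lambda_{Ki}\big(\|e_{ci}\|^2+v_i\|e_{ei}\|^2\big). \tag{7}
$$

Set $H=k_sL+\operatorname{diag}(v_i\lambda_{Ki})$ and $\Lambda=\operatorname{diag}(\lambda_{Ki})\otimes I_4$.

### 3.4 Stability Analysis

The next lemma is all that we need about the coupling between drones.

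**Lemma 2.** *If the poses $g$ and $h$ have yaw angles in $(-\pi/2,\pi/2)$, then*

$$
\operatorname{vec}(g)^T\operatorname{vec}(gh^{-1})+\operatorname{vec}(h)^T\operatorname{vec}(hg^{-1})\ \ge\ \big(\|\operatorname{vec}(g)\|-\|\operatorname{vec}(h)\|\big)^2 .
$$

*Proof.* Write $g=(p,R(\theta))$ and $h=(q,R(\psi))$. Then $gh^{-1}=(p-R(\theta-\psi)q,\,R(\theta-\psi))$, so the left side equals

$$
\|p-R(\theta-\psi)q\|^2+(\sin\theta-\sin\psi)\sin(\theta-\psi).
$$

The first term is at least $(\|p\|-\|q\|)^2$. In the second, both factors have the sign of $\theta-\psi$ and modulus at least $\big||\sin\theta|-|\sin\psi|\big|$. For the factor $\sin(\theta-\psi)$, this bound follows from $|\sin(x+y)|\le|\sin x|+|\sin y|$.

The sum is therefore at least the squared distance between the planar points $(\|p\|,|\sin\theta|)$ and $(\|q\|,|\sin\psi|)$. These have norms $\|\operatorname{vec}(g)\|$ and $\|\operatorname{vec}(h)\|$, so the triangle inequality gives the claim. ∎

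Let $\lambda_H$ be the least eigenvalue of $H$. Let $P^i$ be the symmetric matrix of the quadratic form $r\mapsto r_i\sum_jr_j$ on $\mathbb R^n$. Its largest eigenvalue $\lambda_P$ does not depend on $i$.

**Theorem 3.** *Consider the closed loop (1), (5) under Assumptions 1–5, with confidence parameters satisfying (3). The following holds on an event of probability at least $\delta$ that depends only on the training noise. Suppose that $\gamma>0$ and*

$$
\kappa:=\lambda_H-\frac\pi2L_\mu\lambda_P-\frac1{2\gamma^2}>0 .
$$

*For any $\eta\in(0,1)$, put*

$$
\underline\kappa=\min\{\kappa,\lambda_{\min}(\Lambda)\},\qquad b=\gamma\bar\Delta\sqrt{\frac{n}{2\underline\kappa\eta}} .
$$

*Then*

$$
\|e(t)\|^2\le2\|e(0)\|^2\exp(-\underline\kappa t)+\eta b^2\qquad\text{for all }t\ge0. \tag{8}
$$

*In particular, for every $\rho>0$, if $\|e(0)\|\le\rho$, then*

$$
\|e(t)\|\le b\qquad\text{for all }t\ge T:=\max\Big\{0,\ \frac1{\underline\kappa}\ln\frac{2\rho^2}{(1-\eta)b^2}\Big\}.
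$$

*Proof.* We work on the event (4). Put $s(g)=\frac12\|p\|^2+1-\cos\theta$, $S_i=s(g_{ci})+s(g_{ei})$ and $S=\sum_iS_i$. Since $\sin^2\theta=(1-\cos\theta)(1+\cos\theta)$, Assumption 4 gives

$$
S\le\|e\|^2\le2S. \tag{9}
$$

If $\dot g=\hat ug+g\hat w$, then $\dot p=u_\theta Jp+u_p+R(\theta)w_p$ and $\dot\theta=u_\theta+w_\theta$. As $p^TJp=0$, it follows that $\frac{d}{dt}s(g)=\operatorname{vec}(g)^T(u+\mathrm{Ad}_\theta w)$. Applying this to (1), and then using (5) and (6), we get

$$
\begin{aligned}
\dot S_i&=(N_ie_i)^Tu_i+e_{ei}^T\mathrm{Ad}_{\theta_{ei}}V\\
&=-e_i^TN_i^TK_iN_ie_i-k_s\sum_{j\in\mathcal N_i}e_{ei}^T\operatorname{vec}(g_{ei}g_{ej}^{-1})+e_{ei}^T\mathrm{Ad}_{\theta_{ei}}\big(V-\mu^{poe(i)}\big).
\end{aligned} \tag{10}
$$

Let $r_i=\|e_{ei}\|$ and $r_*=\max_ir_i$. Since $|\theta|\le\frac\pi2|\sin\theta|$ for $|\theta|\le\pi/2$, inequality (4) and Assumption 5(ii) place every $\mu_a^{(j)}(\check{\bar g}_{w,j})$ within $\bar\Delta_a/\sqrt2+\frac\pi2L_{\mu_a}r_*$ of $V_a(\check g_{w0})$. The same is true of their weighted average (2). Hence

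$$
\|V-\mu^{poe(i)}\|\le\frac{\bar\Delta}{\sqrt2}+\frac\pi2L_\mu r_* .
$$

Now sum (10) over $i$, using (7) at each drone and Lemma 2 on each edge. Since $\sum_{\{i,j\}\in\mathcal E}(r_i-r_j)^2=r^TLr$,

$$
\dot S\le-e_c^T\Lambda e_c-r^THr+\Big(\frac{\bar\Delta}{\sqrt2}+\frac\pi2L_\mu r_*\Big)\sum_ir_i .
$$

By the definition of $\lambda_P$, we have $r_*\sum_ir_i\le\lambda_P\|r\|^2$. Also $r_i\bar\Delta/\sqrt2\le r_i^2/(2\gamma^2)+\gamma^2\bar\Delta^2/4$. Together with $\|e\|^2=\|e_c\|^2+\|r\|^2$ and (9), these give

$$
\dot S\le-\underline\kappa\|e\|^2+\frac{n\gamma^2\bar\Delta^2}{4}\le-\underline\kappa\Big(S-\frac{\eta b^2}{2}\Big).
$$

Thus $(S-\eta b^2/2)\exp(\underline\kappa t)$ is nonincreasing, and (9) yields (8). For $t\ge T$, the first term on the right of (8) is at most $(1-\eta)b^2$. ∎

## 4. Comparison with the Original Statement

Theorem 3 has the gain condition, the probability $\delta$ and the formula for $b$ of Theorem 6 in Saito et al. (2022). In addition, $\rho$ is arbitrary and $T$ is explicit. This section records the remaining differences. None of it is used in the proof.

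### 4.1 Conventions

*The matrix $N_i$.* The original prints $N_i$ without the transpose. The first line of (10), which is their Lemma 4, requires it.

*The matrix $H$.* The original prints $L$ where we have $k_sL$. For $k_s\ge1$ our version implies that one, because our $\lambda_H$ is at least as large. For small $k_s$ the factor has to appear in the dissipation inequality, since the coupling term in (10) is proportional to $k_s$.

*Constants.* As printed, $\bar\Delta$ depends on $x$, and $\lambda_{Ki}$ may depend on $\theta_{ci}$. We take worst cases so that $b$ is a constant.

*Assumption 5.* The confidence bound quoted in the original also needs RKHS membership and a kernel fixed in advance. Neither proof covers hyperparameters tuned on the same noisy outputs. Part (ii) is the Lipschitz estimate used in the proof of their Lemma 3. It holds with the Euclidean Lipschitz constants of the means whenever the true and estimated yaw are not on opposite sides of the cut at $\pm\pi$. A smooth kernel that is periodic in yaw removes this restriction, and our proofs apply to it unchanged.

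### 4.2 Confidence Parameter

The original parameter is

$$
\beta^2=2\|V_a\|_k^2+300\,\Gamma\ell^3,\qquad \ell=\ln\frac{M+1}{1-\delta^{1/4}} .
$$

It satisfies (3) exactly when each scalar model has

$$
(75\ell^3-1)\,\Gamma\ \ge\ \ln\frac{4n}{1-\delta}. \tag{11}
$$

In that case Theorem 3 gives the original radius for every $\eta\in(0,1)$, and equality in (3) gives a radius that is no larger.

Condition (11) is mild. If $\sigma_f^2$ is the signal variance of the kernel and $\sigma_n^2$ the noise variance, it holds whenever

$$
\delta\ge\tfrac12,\qquad M\sigma_f^2\ge\sigma_n^2/10,\qquad n\le10^{20}.
$$

Indeed, $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$, so $\Gamma\ge\frac12\ln1.1>0.047$. Moreover $\ell>2.5$ and $\ell\ge\ln\frac1{1-\delta}$. Finally, $0.047(75\ell^3-1)-\ell>52>\ln(4n)$. For three drones with ten samples each and $\delta=0.95$, it suffices that $\Gamma\ge2.4\times10^{-4}$.

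If (11) fails, we do not prove the printed statement with the printed $\beta$, and Theorem 3 requires raising $\beta$ to (3). The argument displayed in the original does not settle this range either, for two reasons.

First, it requires all $4n$ scalar models to be accurate at once, but assigns each the level $\delta^{1/4}$. Under independence this gives $\delta^n$ rather than $\delta$. Because Gaussian noise is unbounded, no parameter independent of $n$ gives that event probability $\delta$ for all $n$.

Second, it shows that $\dot S<0$ when $\|e\|>b$, but that ball is not a sublevel set of $S$. Passing through (9) gives only $\sqrt2\,b$. The factor $1/\sqrt2$ in Lemma 1 is what closes this gap.

On the event used in the original, where every model is within $\bar\Delta_a$ of $V_a$, our proof needs no condition on $\beta$. It then gives (8) with $2\eta b^2$ in place of $\eta b^2$, and hence the radius $b$ for every $\eta<1/2$.

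## 5. Conclusion

Under Assumptions 1–5, the threshold (3) and the gain condition, the ultimate bound of Saito et al. (2022) follows from a Gaussian integral, an inequality on a single edge, and a linear differential inequality. The proof also gives an exponential transient and an explicit entry time. It applies to any fusion rule that averages the local predictions with nonnegative weights.
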